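\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mS}{\mathcal{S}}
\newcommand{\TP}{\mathcal{TP}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\DP}{\mathcal{DP}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pass}{\mathbf{Pass}}
\newcommand{\Fail}{\mathbf{Fail}}
\newcommand{\Pred}{\mathsf{Pred}}
\newcommand{\tPred}{\mathsf{tPred}}
\newcommand{\Inf}{\mathsf{Inf}}

\begin{document}
\title{A short proof that rank-lowering strategies\\ win under fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A tester does not choose the outputs of the system under test, and in general
cannot force a verdict. For timed-automata specifications with restarts,
Henry, J\'eron and Markey introduced rank-lowering strategies. They showed that
all fair outcomes of these strategies reach a verdict, provided that the test
purpose is satisfiable and that its product with the specification is exactly
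determinizable. We give a short, self-contained proof of this theorem. It
considers the least rank at which the strategy is consulted infinitely often,
and has one case for each of the two rules that generate ranks. It needs less
fairness than the original proof, and does not require the specification to be
non-blocking or repeatedly observable. We also treat the literal reading of
the original fairness formula: under that reading the theorem holds for
specifications without Zeno runs, and can fail for others.
\end{abstract}

\section{Introduction}

A real-time system has to produce the right outputs at the right dates.
Conformance testing checks this from the outside: a tester feeds inputs to a
black-box implementation, and compares the outputs and delays it observes with
a specification. Timed automata~\cite{AD94} are a standard model for such
specifications~\cite{KT09}. In the off-line framework of~\cite{BJSK12}, a test
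purpose selects the behaviours of interest, and the tester is computed in
advance from its product with the specification.

Steering the implementation towards these behaviours is a game, since an
output may upset the tester's plan at any time. Winning strategies of timed
games~\cite{AMPS98} serve as test cases in~\cite{DLLN08a}, and cooperative
strategies replace them in~\cite{DLLN08b} when no winning strategy exists. For
untimed systems, Ramangalahy~\cite{Ram98} ranks states by control losses and
by distance to the goal. Henry, J\'eron and Markey~\cite{HJM18} carry this
idea over to timed automata. Their main result is that \emph{rank-lowering
strategies} win on all fair outcomes, for a specification with restarts and a
satisfiable test purpose whose product is exactly determinizable. A journal
version~\cite{HJM22} adds a symbolic algorithm.\footnote{Our definitions and
comparisons refer to the arXiv text of~\cite{HJM18}. We have not been able to
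compare with the proof given in~\cite{HJM22}.} Similar alternations of forced
and cooperative steps appear in later work on untimed
testing~\cite{BBMMN20,BS23,SJMMN24}.

The proof in~\cite{HJM18} is prepared by two lemmas on delays. One concerns
runs that end by waiting forever, and requires transferring repeated
observability from the specification to the tester. The other shows, by
induction along time successors, that the delays proposed by the strategy lead
to regions visited infinitely often. The proof then takes such a region of
least rank and examines the three clauses of the strategy, splitting the last
one further.

The present paper does without both lemmas and without the transfer of
repeated observability. We minimize the rank only over the configurations
\emph{where the strategy is consulted}, and ask which rule produced that rank.
A layer produced by a control loss is closed under time predecessors. All the
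delays that cross it are therefore chosen with the same goal, and fairness
pushes the run out of the layer. In any other layer, an output can only help
the tester, so that the implementation would have to stay silent forever,
which is unfair. Arguing from a minimal rank is not our idea: it is the method
of~\cite{HJM18}, and rankings are standard for games under strong fairness
(see e.g.~\cite{BMMSS22}). The arguments showing that ranks exist also
follow~\cite{HJM18}; we include them in full.

Section~\ref{sec:models} recalls timed automata and games, and
Section~\ref{sec:framework} the testing framework. Section~\ref{sec:games}
defines the strategies, states the theorem, and explains why it contains the
original one. All proofs are in the appendix, the main one in
Appendix~\ref{app:games}.

\section{Timed automata and timed games}\label{sec:models}

\subsection{Timed automata with inputs and outputs}

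A \emph{timed automaton with inputs and outputs} (TAIO) has finitely many
locations, one of them initial, finitely many clocks, and a finite alphabet
$\Sigma$ split into inputs $\Sigma_?$, outputs $\Sigma_!$ and internal
actions. Each location has an invariant. Each of the finitely many edges has a
source, a guard, an action, a set of clocks to reset, and a target. Guards and
invariants are conjunctions of comparisons between a clock and an integer.

A \emph{configuration} $s$ is a location together with a clock valuation
satisfying its invariant. Initially all clocks are zero. A delay $\delta\geq0$
leads from $s$ to $s+\delta$, where all clocks have increased by~$\delta$. An
edge whose guard holds leads to its target and performs its resets. Both kinds
of transitions must respect the invariants. A \emph{partial run} is a sequence
of consecutive transitions, and a \emph{run} is a partial run from the initial
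configuration. Its \emph{trace} records the inputs, the outputs and the
passing of time. A run is \emph{Zeno} if it takes infinitely many edges in
finite time. A TAIO is \emph{deterministic} if it has no internal action, and
edges with the same source and action have disjoint guards. A trace then leads
to at most one configuration.

The \emph{time line} of $s$ is $\{s+\delta\mid\delta\geq0\}$. The only outside
result we use is the region construction~\cite{AD94}. It partitions the pairs
of a location and a valuation into finitely many \emph{regions} such that:
\begin{itemize}
\item every guard and invariant has a constant truth value on each region,
  and an edge enabled in a region maps it into a single region;
\item the time line of $s$ passes through a finite sequence of distinct
  regions, which depends only on the region of~$s$.
\end{itemize}
Thus ``later on a time line'' is a strict partial order on regions. The last
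region of a time line is called \emph{maximal}. Every other region has a
\emph{next} region.

\subsection{Timed games}

We view a TAIO without invariants and internal actions as a game, in which the
tester controls the inputs and the implementation controls the outputs.

\begin{definition}
A \emph{strategy} is a partial function that, after a finite run ending
in~$s$, proposes a pair $(\delta,a)\neq(0,\bot)$, where $\delta\geq 0$ and $a$
is either $\bot$ or an input enabled at $s+\delta$. A \emph{round} starting
in~$s$ is then of one of two kinds:
\begin{itemize}
\item \emph{completed}: the delay $d=\delta$ elapses, and then $a$ is
  performed unless $a=\bot$;
\item \emph{interrupted}: a delay $d\leq\delta$ elapses, and then an enabled
  output is performed.
\end{itemize}
The round \emph{visits} the configurations $s+d'$ with $0\leq d'\leq d$. It is
completed or interrupted \emph{in} the region of $s+d$, and it \emph{ends} in
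the configuration reached by its last transition. An (infinite)
\emph{outcome} is a run $\rho$ made of infinitely many successive rounds. We
write $\Inf(\rho)$ for the set of regions visited by infinitely many of its
rounds.
\end{definition}

These are the outcomes and the infinite support of~\cite{HJM18}; we have only
given a name to the steps of an outcome.

\section{Testing framework}\label{sec:framework}

\subsection{Specifications and test purposes}

A \emph{specification with restarts} is a TAIO $\mS$ with a distinguished
input~$\zeta$. Its $\zeta$-edges reset all clocks and lead to the initial
location, and from every reachable configuration some partial run ends
with~$\zeta$.

A \emph{test purpose} $\TP$ is a timed automaton over the same actions, with
accepting locations. It has its own clocks, and may read, but not reset, those
of~$\mS$. It is \emph{complete}: it has no invariants, and every action is
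always enabled. Its $\zeta$-edges reset its own clocks and lead to its initial
location. The product $\mP=\mS\times\TP$ synchronizes the two automata on
delays and actions. It \emph{accepts} the traces of the runs that end in an
accepting location of~$\TP$.

As in~\cite{HJM18}, we assume throughout that:
\begin{description}
\item[(A1)] $\mP$ has an exact determinization $\DP$, i.e., a deterministic
  TAIO with accepting locations that has the same traces and the same accepted
  traces (for instance one computed by the game of~\cite{BSJK15});
\item[(A2)] the test purpose is satisfiable, i.e., $\mP$ accepts some trace.
\end{description}
In~\cite{HJM18}, $\mS$ is also required to be non-blocking and repeatedly
observable. We shall need neither property.

\subsection{Adding verdicts}

The game $\G$, called the objective-centered tester in~\cite{HJM18}, is
obtained from $\DP$ as follows. Drop the invariants, and add a \emph{sink}
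location with an unguarded self-loop for each action. Wherever $\DP$ has no
transition for an output, add an edge to the sink for that output. Every
output is then enabled everywhere. The edges inherited from $\DP$ are called
\emph{specified}; all the others lead to the sink. There are two verdicts:
\begin{itemize}
\item $\Pass$ consists of the configurations at accepting locations that
  satisfy the invariant of~$\DP$;
\item $\Fail$ consists of the configurations that are at the sink or violate
  the invariant of~$\DP$.
\end{itemize}
The regions of $\G$ are built from the constants of $\DP$, so both verdicts
are unions of regions. An outcome is \emph{winning} if it visits
$\Pass\cup\Fail$. Since invariants are convex, it makes no difference here
whether the intermediate points of delays are counted.

Restarts ensure that the test purpose never gets out of reach.

\begin{proposition}\label{prop:reach}
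If a run of $\G$ avoids $\Fail$ and ends in $s$, then $\Pass$ is reachable
from~$s$.
\end{proposition}

\section{Solving the testing game}\label{sec:games}

\subsection{Rank-lowering strategies}

Let $W$ and $B$ be sets of configurations of $\G$, and let $\overline W$ denote
the complement of~$W$. For $\Sigma'\subseteq\Sigma$, let $\Pred_{\Sigma'}(W)$
be the set of configurations from which some action of $\Sigma'$ leads to~$W$.
Define
\begin{align*}
\tPred(W,B)&=\{s\mid\exists\delta\geq0.\ s+\delta\in W
   \text{ and }\forall\delta'\in[0,\delta].\ s+\delta'\notin B\},\\
\tPred(W)&=\tPred(W,\emptyset),\\
T(W)&=W\cup\Pred_{\Sigma_?}(W),\\
Z(W)&=\overline{\tPred(\Pred_\Sigma(\overline W))},\\
\pi(W)&=\tPred\bigl(T(W)\cup\Fail,\ \Pred_{\Sigma_!}(\overline W)\bigr)
   \cup Z(W).
\end{align*}
Thus $s\in Z(W)$ means that every edge enabled anywhere on the time line of
$s$ leads to~$W$. The operator $\pi$ is that of~\cite{HJM18}, with two of its
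three terms grouped together.

\begin{definition}
Let $W^0_0=\Pass$, and\footnote{In~\cite{HJM18} the first rule is written
$W^j_{i+1}=\pi(W^j_i)$, and the sequence is taken to be non-decreasing. The
explicit union guarantees this property, and changes nothing when it already
holds.}
\[
W^j_{i+1}=W^j_i\cup\pi(W^j_i),\qquad
W^{j+1}_0=\tPred\bigl(W^j_\infty\cup\Pred_\Sigma(W^j_\infty)\bigr),
\]
where $W^j_\infty=\bigcup_i W^j_i$. The \emph{rank} of $s$ is the
lexicographically least pair $(j,i)$ such that $s\in W^j_i$, if there is one.
We write $W^-(s)$ for the set of configurations of smaller rank than~$s$.
\end{definition}

The second rule accounts for a control loss. The sets increase with $(j,i)$,
so $W^-(s)$ is $W^j_i$ if $s$ has rank $(j,i+1)$, and $W^j_\infty$ if $s$ has
rank $(j+1,0)$. All the operators above preserve unions of regions. Hence the
rank is constant on each region, and only finitely many ranks occur.

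\begin{proposition}\label{prop:rank}
\textup{(i)} Every configuration from which $\Pass$ is reachable has a rank.
\textup{(ii)} Every output edge that leads to a configuration with a rank is
specified.
\end{proposition}

\begin{definition}\label{def:strategy}
A strategy is \emph{rank-lowering} if, after every run ending in a
configuration $s\notin\Pass$ that has a rank, it proposes a pair $(\delta,a)$
as follows, where $W=W^-(s)$.
\begin{itemize}
\item If the time line of $s$ meets $T(W)$, then $s+\delta$ lies in the first
  of its regions included in $T(W)$, and the round, if completed, ends in~$W$.
\item Otherwise $a=\bot$, and $s+\delta$ lies in the maximal region of the
  time line. We then call the round \emph{idle}.
\end{itemize}
\end{definition}

The first item merges two clauses of~\cite{HJM18}: reaching $W$ by an input
and reaching it by a delay, whichever can be done sooner. The remaining
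choices, including ties between these two options, are arbitrary and may
depend on the whole history.

\subsection{Winning under fairness}

The implementation can defeat a rank-lowering strategy by withholding an
output, or by always interrupting the tester. Fairness excludes these two
behaviours.

\begin{definition}
An outcome $\rho$ is \emph{fair} if, for every $R\in\Inf(\rho)$:
\begin{description}
\item[(F1)] every specified output edge enabled in $R$ leads from $R$ into a
  region of $\Inf(\rho)$;
\item[(F2)] infinitely many rounds visit $R$ and are not interrupted in~$R$.
\end{description}
\end{definition}

\begin{theorem}\label{thm:win}
Let $\G$ be built from a specification with restarts and a test purpose
satisfying \textup{(A1)} and \textup{(A2)}. Then every fair outcome of every
rank-lowering strategy is winning.
\end{theorem}

\subsection{Scope of the fairness assumption}\label{sec:scope}

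Fairness in~\cite{HJM18} also has two conditions. The first, which we call
(F1$^+$), is (F1) for all output edges of $\G$, specified or not. The second
asks, for each $R\in\Inf(\rho)$, for an input or a delay from $R$ to a region
of $\Inf(\rho)$. As explained there and used in the proof, this is a move that
the run performs infinitely often, and a delay has to reach a strictly later
region. A round performing such a move visits $R$ and is not interrupted
in~$R$. Outcomes that are fair in this sense therefore satisfy (F1) and (F2),
and Theorem~\ref{thm:win} contains the theorem of~\cite{HJM18}.

Read literally, however, the formula displayed in~\cite{HJM18} only asks that
such an input or delay \emph{exist} in~$\G$. The theorem then depends on
another standing convention of that paper, which excludes Zeno runs. With that
convention, the second condition is not needed at all.

\begin{proposition}\label{prop:literal}
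In the setting of Theorem~\ref{thm:win}, assume that $\mS$ has no Zeno run.
Then every outcome of a rank-lowering strategy that satisfies
\textup{(F1$^+$)} is winning.
\end{proposition}

This covers the literal statement, but for a degenerate reason: as soon as
there is an output action, (F1$^+$) forces the outcome into $\Fail$. This is
why we restrict (F1) to specified edges. If $\mS$ may have Zeno runs, as the
conveyor-belt example of~\cite{HJM18} does, the literal formula is too weak,
even for outcomes of infinite duration.

\begin{example}
Let $\mS$ have one clock $x$, no invariants, and two locations, $l_0$
(initial) and~$l_1$. At both locations, the only output $o$ is an unguarded
self-loop resetting~$x$, and $\zeta$ is always enabled. An input $a$ with
guard $x=1$ leads from $l_0$ to~$l_1$. The test purpose accepts when $a$ has
occurred since the last restart, so we may take $\DP=\mS$ with $l_1$
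accepting.

Because of the $o$-loop, no configuration at $l_0$ belongs to $W^0_\infty$.
The initial configuration thus has rank $(1,0)$, and every rank-lowering
strategy proposes $(1,a)$ there. Let each round be interrupted by $o$ at
$x=1$. This outcome has infinite duration and is not winning. From each region
it visits, both $o$ and the input $\zeta$ lead to the initial region, so it
satisfies the literal formula. It violates (F2) at $x=1$.
\end{example}

\section{Conclusion}

The success of rank-lowering strategies under fairness rests on one property
of each kind of layer. Layers created by a control loss are closed under time
predecessors, and in the other layers an interruption lowers the rank. Besides
these two facts, the proof only uses the finiteness of regions and the
reachability of $\Pass$. We have not revisited the further properties of test
cases studied in~\cite{HJM18}, namely soundness, strictness, precision and
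exhaustiveness.

\appendix
\section*{Appendix}

The proofs follow the order of the statements.

\section{Testing framework}

\begin{proof}[of Proposition~\ref{prop:reach}]
A run of $\G$ that avoids $\Fail$ is a run of $\DP$. By (A1), its trace
$\sigma$ is the trace of a run of~$\mP$. The specification can continue this
run up to a restart, and the test purpose can follow because it is complete.
This brings $\mP$ back to its initial configuration, from which it can accept
by~(A2). So $\mP$, and hence $\DP$, accepts an extension of~$\sigma$. By
determinism, the accepting run of $\DP$ passes through $s$ (after splitting a
delay if necessary). Its remainder leads from $s$ to $\Pass$ in~$\G$. \qed
\end{proof}

\section{Games}\label{app:games}

\begin{proof}[of Proposition~\ref{prop:rank}]
(i) If a delay or an edge leads from $s$ into $W^n_0$, then $s\in W^{n+1}_0$.
The claim follows by induction on the length of a partial run to $\Pass$.

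(ii) We may assume that there is an output action. Let $W$ contain no
configuration at the sink. A configuration at the sink has all its successors
there, and lies in $\Pred_{\Sigma_!}(\overline W)$. It is therefore neither in
$\pi(W)$ nor in $\tPred(W\cup\Pred_\Sigma(W))$. By induction, no configuration
at the sink has a rank, and all unspecified edges lead to the sink. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:win}]
Suppose that a fair outcome $\rho$ avoids $\Pass\cup\Fail$. By
Propositions~\ref{prop:reach} and~\ref{prop:rank}(i), every configuration it
visits can reach $\Pass$ and has a rank. Let $k$ be the least rank at which
infinitely many rounds start. Then $k\neq(0,0)$, since $\rho$ avoids $\Pass$.
Let $W$ be the set of configurations of rank less than $k$, and let $T=T(W)$.
By Proposition~\ref{prop:rank}(ii), (F1) applies to every output leading
to~$W$. Each round ends where the next one starts, so after discarding
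finitely many rounds,
\begin{equation}
\text{no round starts or ends in $W$.}\label{eq:avoid}
\end{equation}
By Definition~\ref{def:strategy}, it follows that
\begin{equation}
\text{every completed round that starts at rank $k$ is idle.}\label{eq:idle}
\end{equation}

\smallskip\noindent\emph{Case $k=(j+1,0)$.}
Let $V=W^{j+1}_0=\tPred(T\cup\Pred_{\Sigma_!}(W))$. This set is closed under
time predecessors. So every round that visits $V$ starts in $V$, and hence at
rank $k$ by~\eqref{eq:avoid}.

A round that visits a region included in $T\subseteq V$ is thus not idle, and
cannot go beyond that region. By~\eqref{eq:idle}, it is interrupted there.
Hence, by (F2), no region of $\Inf(\rho)$ lies in~$T$. Since $W\subseteq T$,
by (F1) none lies in $\Pred_{\Sigma_!}(W)$ either.

Infinitely many rounds start in $V$, so some regions of $\Inf(\rho)$ lie
in~$V$. Let $R$ be a latest one. Its time line meets
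$T\cup\Pred_{\Sigma_!}(W)$, but $R$ itself does not. So $R$ is not maximal,
and its next region $R'$ lies in~$V$. No round is completed in $R$: it would
be idle by~\eqref{eq:idle}, and idle rounds can only be completed in maximal
regions. By (F2), infinitely many rounds therefore go on to~$R'$. This
contradicts the choice of~$R$.

\smallskip\noindent\emph{Case $k=(j,i+1)$.}
Consider a round starting in a configuration $s$ of rank~$k$, so that
$s\in\pi(W)$. An output interrupting this round would lead to~$W$. This is
clear if $s\in Z(W)$. Otherwise, the time line of $s$ has a region in
$T\cup\Fail$ such that all outputs in or before it lead to $W$; and the round
cannot go beyond this region, because the strategy stops at $T$ and $\rho$
avoids $\Fail$.

By~\eqref{eq:avoid} and~\eqref{eq:idle}, the round is therefore completed and
idle. So the time line of $s$ misses $T$, and it misses $\Fail$ because the
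round visits all its regions. As $s\in\pi(W)$, this forces $s\in Z(W)$. The
next action of $\rho$ would then lead to $W$, so there is none, and
$\Inf(\rho)=\{M\}$, where $M$ is the maximal region of this time line.

Now $\Pass$ is reachable from $M$, is disjoint from $M$, and delays do not
leave~$M$. So some edge is enabled in~$M$. This edge leads to $W$ since
$s\in Z(W)$, and it is an output since $M$ misses~$T$. By (F1) it also leads
to~$M$. Then $M$ meets $W\subseteq T$, a contradiction. \qed
\end{proof}

\section{Scope of the fairness assumption}

\begin{proof}[of Proposition~\ref{prop:literal}]
If there is no output action, then (F1) and (F2) hold trivially, and
Theorem~\ref{thm:win} applies. Otherwise, fix an output $o$, and suppose that
an outcome $\rho$ satisfies (F1$^+$) and avoids $\Fail$. Follow $\rho$ until
it visits a region of $\Inf(\rho)$, and then perform $o$ $n$ times without
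delay, where $n$ is the number of regions of~$\mS$. This is possible because
$o$ is enabled everywhere in~$\G$. By (F1$^+$), these steps stay in regions of
$\Inf(\rho)$, hence outside $\Fail$. The resulting trace is thus a trace of
$\DP$, and so of $\mP$ and of~$\mS$. Therefore some run of $\mS$ takes $n$
consecutive edges in zero time. Two of the $n+1$ configurations involved lie
in the same region, so the edges between them can be repeated forever. This
gives a Zeno run of $\mS$, a contradiction. \qed
\end{proof}

\end{document}
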